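# A Short Proof of the Concentration of Empirical State-Action Frequencies in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

We consider the theorem of Mannor and Tsitsiklis on empirical frequencies in finite Markov decision processes. It states that these frequencies concentrate around a fixed polytope under every policy and that, in the weakly communicating case, they can be made to concentrate around any prescribed point of it. We derive both statements from one observation: a vector of transition counts that nearly satisfies the equations of the polytope satisfies them exactly once a small part of its mass is deleted. The proof needs no concentration inequality for Markov chains, no estimate of hitting times, and no duality. The resulting policy is deterministic and Markov, and the constants do not depend on the prescribed point.

*Key words:* Markov decision processes; state-action frequencies; concentration; error bounds

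*MSC2020 subject classification:* Primary: 90C40; secondary: 60F10

## 1. Introduction

We consider the empirical frequency vector $\hat q_t$ of the first $t$ transitions of a finite Markov decision process (MDP), and the polytope $Q$ of stationary frequency vectors. The main result of Mannor and Tsitsiklis [13] has two parts. First, if the MDP is weakly communicating, then for each $q\in Q$ there is a policy under which $\hat q_t$ is within $\varepsilon$ of $q$, except with probability at most $c_0e^{-c_1\varepsilon^2t}$. Second, in any MDP and under any policy, a bound of the same form holds for the distance from $\hat q_t$ to $Q$. These are Theorems 4.1 and 5.1 of [13], and we prove them below under the same numbers.

The first part is the harder one, because the policy may have to move repeatedly between recurrent classes. The proof in [13] splices together trajectories from the different classes, each time steering back to the exact state where a trajectory was interrupted. It controls the trajectories with the Markov chain inequality of Glynn and Ormoneit [8], and then bounds the random steering times and their effect on the schedule. The second part has a separate proof, based on linear programming duality, a coupling with independent random variables, and a maximal inequality for random walks.

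Our point is that the first part is an instance of the second. The constraints that hold $\hat q_t$ near $Q$ also apply to the transitions made during any fixed set of $O(\sqrt t)$ time intervals. If only certain actions are used at those times, the frequencies are held near the corresponding face of $Q$. The actions can be chosen so that this face is any given vertex. It is then enough to share time among the vertices according to a timetable fixed in advance. Travel between recurrent classes needs no analysis of its own.

Several ingredients come from earlier research. From [13] we keep the use of rounds of linearly growing length, and the idea of bounding the distance to $Q$ by the violation of its constraints. The link between vertices and deterministic policies is classical (Derman [7], Puterman [15]). Time sharing among such policies, and martingale arguments for pathwise frequencies, appear in Altman and Shwartz [2, 3]; see Brázdil et al. [5] for almost sure attainment in multichain models. Paying a constant per change of policy and bounding the rest by a martingale is familiar from the regret analysis of Jaksch et al. [11]. Cheung [6] studies the tradeoff between frequent and rare changes for concave objectives.

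Our Lemma 3.1 is an error bound of the type due to Hoffman [10]. Its proof imitates the removal of cycles from a network flow (Ahuja et al. [1]), and its constant resembles the expressions for Hoffman constants in Peña et al. [14].

The closest later work that we know of is Tracol [16], who used unichain policies to obtain convergence bounds independent of the limit point, a question raised in [13, §7]. According to the account in Křetínský et al. [12], that approach also passes through Hoeffding-type inequalities for Markov chains. We have not consulted the full text of [16], and we claim no priority for the uniformity of our constants or for the use of unichain policies. The contribution here is the short common proof of the two theorems.

We fix notation in §2 and prove two deterministic lemmas in §3. The theorems follow in §§4 and 5, and §6 concludes. The one probabilistic estimate is proved in the appendix.

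## 2. Problem formulation

An MDP consists of a finite state set $\mathcal S$, a finite action set $\mathcal A$, and transition probabilities $P(s'\mid s,a)$. We write $s_\tau$ and $a_\tau$ for the state and action at time $\tau\ge1$. A *policy* may be randomized and may depend on the whole history. The distribution of $s_1$ is arbitrary throughout. A *decision rule* is a map $\mu\colon\mathcal S\to\mathcal A$; using it at every step produces a Markov chain.

A *path* is a sequence of consecutive transitions $(s,a,s')$, each with $P(s'\mid s,a)>0$. The MDP is *weakly communicating* if there is a set $\mathcal S_c\subseteq\mathcal S$ such that paths lead from each state of $\mathcal S_c$ to every other one, while the states outside $\mathcal S_c$ are transient under every policy.

Let $\mathcal E=\mathcal S\times\mathcal A\times\mathcal S$, let $d=|\mathcal E|$, and let $\Delta(\mathcal E)$ be the simplex of probability vectors on $\mathcal E$. For a finite set $T$ of times, define the *count vector* $n_T\in\mathbb R^{\mathcal E}$ by
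$$
n_T(s,a,s')=\sum_{\tau\in T}I_{\{s_\tau=s,\ a_\tau=a,\ s_{\tau+1}=s'\}}.
$$
The *empirical frequency vector* is $\hat q_t=n_{\{1,\dots,t\}}/t$.

We use $\|\cdot\|$ for the $\ell_1$ norm, so that $\|n_T\|=|T|$. It dominates the Euclidean norm used in [13], so our theorems hold for that norm with the same constants.

We take a few textbook facts for granted. A polytope is the convex hull of its finitely many vertices. A finite Markov chain has a stationary distribution, every stationary distribution vanishes on the transient states, and every nonempty closed set contains a recurrent state.

## 3. Two properties of the state-action polytope

In this section, we show that an approximate solution of the equations of $Q$ is close to an exact one, and that each vertex of $Q$ is singled out by a decision rule.

For $y\in\mathbb R^{\mathcal E}$, write $y(s,a)=\sum_{s'}y(s,a,s')$. Let $Ly$ be the vector with components
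$$
y(s,a,s')-P(s'\mid s,a)\,y(s,a),\qquad (s,a,s')\in\mathcal E, \tag{1}
$$
$$
\sum_{s,a}y(s,a,s')-\sum_a y(s',a),\qquad s'\in\mathcal S. \tag{2}
$$
The map $L$ is linear, and the polytope of [13] is
$$
Q=\{q\in\Delta(\mathcal E): Lq=0\}.
$$

For a decision rule $\mu$, let $F_\mu=\{(s,a,s')\in\mathcal E:a=\mu(s)\}$. By (1) and (2), the points of $Q$ supported in $F_\mu$ are exactly those of the form
$$
q(s,\mu(s),s')=z(s)\,P(s'\mid s,\mu(s)), \tag{3}
$$
where $z$ is a stationary distribution under $\mu$. In particular, such points exist, and $Q$ is nonempty.

**Lemma 3.1.** *For every MDP, there is a constant $C>0$ with the following property. Suppose that some point of $Q$ is supported in $F\subseteq\mathcal E$. Then, for every $y\ge0$ supported in $F$, there is a $q\in Q$ supported in $F$ such that*
$$
\bigl\|\,y-\|y\|\,q\,\bigr\|\le C\,\|Ly\|.
$$

*Proof.* Let $K$ be the union of the faces of $\Delta(\mathcal E)$ that do not meet $Q$. This set is compact and $L$ has no zero on it. We can therefore choose $C>0$ so that $C\|Lr\|\ge2$ for all $r\in K$.

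Given $y$, let $w$ maximize $\|w\|$ subject to $0\le w\le y$ and $Lw=0$, and put $r=y-w$. No point of $Q$ is supported within the support of $r$, since a small multiple of it could then be added to $w$. Hence either $r=0$ or $r/\|r\|\in K$, and in both cases
$$
2\|r\|\le C\|Lr\|=C\|Ly\|.
$$
Let $q=w/\|w\|$; if $w=0$, let $q$ be any point of $Q$ supported in $F$. Because $w=\|w\|q$ and $\|y\|=\|w\|+\|r\|$, we have $y-\|y\|q=r-\|r\|q$. This vector has norm at most $2\|r\|$. □

The next lemma is the only place where weak communication is used.

**Lemma 3.2.** *In a weakly communicating MDP, each vertex $v$ of $Q$ is the only point of $Q$ supported in $F_\mu$, for some decision rule $\mu$.*

*Proof.* Let $R$ be the set of states $s$ such that $v(s,a)>0$ for some $a$, and for $s\in R$ let $\mu(s)$ be such an action. If $s\in R$ and $P(s'\mid s,\mu(s))>0$, then $v(s,\mu(s),s')>0$ by (1), and so $s'\in R$ by (2). Thus $R$ is closed under $\mu$, however $\mu$ is defined elsewhere.

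A nonempty set that is closed under a decision rule contains a recurrent state, and hence meets $\mathcal S_c$. This applies to $R$, and also to the set of states reachable by paths from any given state. Consequently, a path leads from every state to $R$. For $s\notin R$, let $\mu(s)$ be the first action of a shortest such path. Under $\mu$, the closed set $R$ is then reached with positive probability from every state, so the states outside $R$ are transient.

Let $q\in Q$ be supported in $F_\mu$. The distribution $z$ in (3) vanishes outside $R$, so the support of $q$ lies in that of $v$. Hence $v\pm\delta(v-q)\in Q$ for small $\delta>0$. Since $v$ is a vertex, $q=v$. □

## 4. Convergence to a prescribed point

We now attain an arbitrary point of $Q$ by sharing time among the decision rules of Lemma 3.2. The policy is deterministic and Markov, meaning that $a_\tau$ is a function of $\tau$ and $s_\tau$.

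**Theorem 4.1.** *For every weakly communicating MDP, there are constants $c_0,c_1>0$ with the following property. For each $q\in Q$, there is a deterministic Markov policy under which, from every initial state,*
$$
\mathbf P(\|\hat q_t-q\|\ge\varepsilon)\le c_0e^{-c_1\varepsilon^2t},\qquad\forall\,t\ge1,\quad\forall\,\varepsilon>0.
$$
*In particular, $\hat q_t\to q$ almost surely.*

*Proof.* We use the following estimate, which holds in every MDP. Its proof, given in the appendix, rests on the fact that for a count vector, (1) is a martingale and (2) telescopes.

**Lemma 4.1.** *Let $T\subseteq\{1,\dots,t\}$ be a nonrandom union of at most $m$ intervals. Under every policy,*
$$
\mathbf P\bigl(\|Ln_T\|\ge du\sqrt t+2m\bigr)\le2d\,e^{-u^2/2},\qquad\forall\,u>0.
$$

Let $v^1,\dots,v^l$ be the vertices of $Q$, and let $\mu_1,\dots,\mu_l$ be their decision rules from Lemma 3.2. Write $q=\sum_i\lambda_iv^i$ as a convex combination. Round $j\ge1$ consists of the $2j-1$ times $\tau$ with $(j-1)^2<\tau\le j^2$. Cut it into $l$ consecutive, possibly empty, blocks, the $i$th of which ends after $\lfloor(\lambda_1+\dots+\lambda_i)(2j-1)\rfloor$ steps of the round. The length of this block is within $1$ of $\lambda_i(2j-1)$. The policy uses $\mu_i$ during the $i$th block of every round.

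Fix $t$, which lies in round $k=\lceil\sqrt t\,\rceil$, and let $T_i$ be the set of times up to $t$ that belong to an $i$th block. This set is nonrandom and is a union of at most $k\le2\sqrt t$ intervals. Counting the first $k-1$ rounds and the current round separately, we get
$$
\bigl|\,|T_i|-\lambda_it\,\bigr|\le(k-1)+(2k-1)\le4\sqrt t.
$$

The vector $n_{T_i}$ is supported in $F_{\mu_i}$, and the only point of $Q$ supported there is $v^i$. Lemma 3.1 therefore gives $\bigl\|n_{T_i}-|T_i|v^i\bigr\|\le C\|Ln_{T_i}\|$. Thus, on every sample path,
$$
t\,\|\hat q_t-q\|\le\sum_{i=1}^l\|n_{T_i}-\lambda_it\,v^i\|\le\sum_{i=1}^l\bigl(C\|Ln_{T_i}\|+4\sqrt t\,\bigr). \tag{4}
$$

Let $b=l\,(C(d+4)+4)$ and $u\ge1$. By Lemma 4.1, outside an event of probability at most $2ld\,e^{-u^2/2}$, we have $\|Ln_{T_i}\|<(d+4)u\sqrt t$ for all $i$. The right-hand side of (4) is then less than $bu\sqrt t$. Hence
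$$
\mathbf P\bigl(\|\hat q_t-q\|\ge bu/\sqrt t\,\bigr)\le2ld\,e^{-u^2/2}.
$$
This also holds for $0<u<1$, where the bound exceeds $1$. Taking $u=\varepsilon\sqrt t/b$ proves the inequality with $c_0=2ld$ and $c_1=1/(2b^2)$, neither of which depends on $q$. Almost sure convergence follows from the Borel–Cantelli lemma. □

**Remark 4.1.** At the start of a block, the process may need a random time to reach the states used by $v^i$, and it may fail to reach them before the block ends. Such transitions need no separate treatment, because they are part of the mass $r$ deleted in the proof of Lemma 3.1.

## 5. A bound on the distance from the polytope under general policies

The converse is the same argument with a single interval and no restriction on the actions. We write $\|y-Q\|=\min_{q\in Q}\|y-q\|$.

**Theorem 5.1.** *Every MDP admits constants $c_0,c_1>0$ such that, for all policies and all initial states,*
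$$
\mathbf P(\|\hat q_t-Q\|\ge\varepsilon)\le c_0e^{-c_1\varepsilon^2t},\qquad\forall\,t\ge1,\quad\forall\,\varepsilon>0.
$$

*Proof.* Let $T=\{1,\dots,t\}$ and $b=C(d+2)$. Lemma 3.1 with $F=\mathcal E$ gives $t\|\hat q_t-Q\|\le C\|Ln_T\|$. For $u\ge1$, Lemma 4.1 with $m=1$ then yields
$$
\mathbf P\bigl(\|\hat q_t-Q\|\ge bu/\sqrt t\,\bigr)\le2d\,e^{-u^2/2},
$$
and for $0<u<1$ the bound exceeds $1$. Taking $u=\varepsilon\sqrt t/b$ gives the result with $c_0=2d$ and $c_1=1/(2b^2)$. □

**Remark 5.1.** By Theorem 5.1 and the convexity of $Q$, every limit of $\mathbb E[\hat q_t]$ lies in $Q$. In the weakly communicating case, Theorem 4.1 and bounded convergence show that every point of $Q$ is such a limit, from any initial distribution. This recovers the description of the limiting expected frequencies in [13, Proposition 3.2].

## 6. Conclusions and open directions

Both halves of the theorem of Mannor and Tsitsiklis follow from one error bound, applied to the whole polytope in §5 and to its vertices in §4. The bounds for random rewards in [13, §6] are applications of Theorem 5.1, and we have not revisited them.

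Our constants are explicit in terms of $d$, the number of vertices, and $C$, but we have not tried to make them sharp. It would be useful to estimate $C$ by familiar parameters of the MDP. The question of optimal exponents, posed in [13], is not settled by this argument.

## Appendix

**Proof of Lemma 4.1.** For $y=n_T$, the component (2) equals
$$
\sum_{\tau\in T}\bigl(I_{\{s_{\tau+1}=s'\}}-I_{\{s_\tau=s'\}}\bigr).
$$
Over a maximal interval $\{i,\dots,j\}$ of $T$, this sum telescopes to $I_{\{s_{j+1}=s'\}}-I_{\{s_i=s'\}}$. The components (2) therefore contribute at most $2m$ in total to $\|Ln_T\|$.

For a fixed $(s,a,s')$, the component (1) equals $M=\sum_{\tau=1}^tD_\tau$, where
$$
D_\tau=I_{\{\tau\in T,\ s_\tau=s,\ a_\tau=a\}}\bigl(I_{\{s_{\tau+1}=s'\}}-P(s'\mid s,a)\bigr).
$$
The history $H_\tau=(s_1,a_1,\dots,s_\tau,a_\tau)$ determines $D_1,\dots,D_{\tau-1}$. Under any policy, $|D_\tau|\le1$ and $\mathbb E[D_\tau\mid H_\tau]=0$.

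We finish with the argument of Hoeffding [9] and Azuma [4]. By convexity, $e^{\theta x}\le\cosh\theta+x\sinh\theta$ for $|x|\le1$. Hence $\mathbb E[e^{\theta D_\tau}\mid H_\tau]\le\cosh\theta\le e^{\theta^2/2}$, and so $\mathbb E[e^{\theta M}]\le e^{t\theta^2/2}$. Markov's inequality with $\theta=\pm u/\sqrt t$ gives
$$
\mathbf P\bigl(|M|\ge u\sqrt t\,\bigr)\le2e^{-u^2/2}.
$$
A union bound over the $d$ components (1) completes the proof. □
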